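# A Short Proof of the Miner's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mining pool can attack a rival by lending it miners who collect rewards but withhold every block they find. Eyal modeled such attacks as a game and concluded that two minority pools have a single equilibrium, in which both attack and both lose. His argument rests on symbolic and numerical computation. Wang and Chen later proved existence and uniqueness using a fixed-point theorem and a case analysis built around a quartic equation.

We give a short proof that can be checked by hand. For two pools of any sizes, with everyone else mining honestly, the pure equilibria are the zeros of one quadratic function along one monotone curve, and there is exactly one. Unless both pools hold exactly half of the mining power, every pool holding at most half earns less there than it would without attacks. For any number of identical pools that together hold less than all of the power, we prove that Eyal's symmetric profile is an equilibrium in which all pools lose, allowing deviations that treat the victims unequally.

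## I. Introduction

Proof-of-work currencies pay for blocks, and a small miner finds blocks too rarely to have a steady income. Miners therefore join pools. A pool that admits strangers is exposed to *block withholding* [1]: a member reports its effort and is paid for it, but throws away the blocks it finds.

Eyal [2] studied the game in which pools do this to one another. His main result is the *miner's dilemma*. If two pools each hold less than half of the mining power and everyone else mines honestly, then the game has exactly one pure Nash equilibrium. Both pools attack there, and both earn less than they would have without attacks. In [2], uniqueness comes from symbolic computation, and the comparison of revenues is read from numerical plots. The simplest complete proof of existence and uniqueness that we know is that of Wang and Chen [4], which follows work by Alkalay-Houlihan and Shah [3].

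We prove the whole statement directly from the model, which we recall in Section II. In Section III we replace each pool's revenue by its *loss* relative to a solo miner. The losses satisfy a conservation law, which reduces the derivative of a pool's revenue to a three-term expression. We compute it in Section IV, and it immediately settles the case of one attacker.

Section V contains the main proof. The equilibrium conditions, including those on the boundary, become conditions on two quadratics $P$ and $Q$. The difference $P-Q$ has separated variables and confines the equilibria to a monotone curve. Along this curve $P$ vanishes once, which gives existence and uniqueness together. Two identities between the losses then compare the revenues. Section VI treats identical pools.

Our contributions are:

1. One elementary argument for existence and uniqueness of the pure two-pool equilibrium, for all pool sizes. It uses no fixed-point theorem, no concavity of the revenues, no quartic and no computer algebra.
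2. Proofs of Eyal's numerical findings about this equilibrium: a pool gains only if it has a strict majority, and it abstains only if its rival holds at least $80\%$ of the power. For two minority pools we also prove all the inequalities of the prisoner's dilemma.
3. A proof, against all deviations, of the symmetric equilibrium for $p\ge2$ identical pools that together hold less than all of the power.

Section VII discusses the scope of the results, Section VIII compares the proof with earlier ones, and Section IX concludes.

## II. Model

We use the steady-state model of [2], with the total mining power and the total reward normalized to $1$. There are $p\ge2$ pools of sizes $m_i>0$, with $\sum_i m_i\le1$. The remaining miners work solo.

Pool $i$ chooses *infiltration rates* $x_{ij}\ge0$ for $j\ne i$, subject to $\sum_j x_{ij}\le m_i$. We set $x_{ii}=0$. Infiltrators produce no blocks, so the wasted power and the productive power are

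$$s=\sum_{i,j}x_{ij},\qquad T=1-s .$$

A pool's income consists of its own block rewards and the pay of the infiltrators it has sent. It is divided among the pool's loyal miners and the infiltrators it hosts. The *revenue densities* $r_i$, that is, the revenues per unit of power, therefore satisfy

$$\Big(m_i+\sum_j x_{ji}\Big)r_i=\frac{m_i-\sum_j x_{ij}}{T}+\sum_j x_{ij}r_j . \tag{1}$$

Pool $i$ maximizes $r_i$. Without attacks, every $r_i$ equals $1$. As in [2], *equilibrium* means pure Nash equilibrium.

If $T=0$, nobody mines and all revenues are zero. Such a profile is not an equilibrium, since a pool that resumes mining earns a positive amount. Moving to it is never a profitable deviation either. We therefore consider only profiles with $T>0$.

## III. The Pool Game

### A. Revenues and Losses

**Lemma 1** (Revenue bounds). *System (1) has a unique solution, and $0\le m_ir_i\le1$ for all $i$.*

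*Proof.* Suppose that a solution is negative exactly on a nonempty set $J$ of indices. Add the equations with $i\in J$. The terms with both indices in $J$ cancel, leaving a negative left side and a nonnegative right side. So every solution is nonnegative. The same argument applies to a solution of the homogeneous system and to its negative, so the system is nonsingular. Adding all the equations gives $\sum_i m_ir_i=(\sum_i m_i-s)/T\le1$. ∎

A solo miner earns $1/T$ per unit of power. Define the *loss* of pool $i$ as the fraction of this amount that its members miss:

$$u_i=1-Tr_i .$$

Then (1) and the sum of its equations become

$$\Big(m_i+\sum_j x_{ji}\Big)u_i=\sum_j x_{ji}+\sum_j x_{ij}u_j,\qquad\quad \sum_i m_iu_i=s . \tag{2}$$

We call the second identity *conservation*. Since $r_i-1=(s-u_i)/T$,

$$r_i<1\iff u_i>s . \tag{3}$$

### B. Best Responses

First-order conditions will suffice for optimality. The reason is the usual device of fractional programming [5], which replaces a ratio by a difference.

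**Lemma 2** (First-order test). *Fix the rates of the other pools, and consider strategies of pool $i$ indexed by an interval $I$. Suppose that its revenue density on $I$ is $h=N/M$, where $M>0$ on $I$, and $N$ and $M$ are quadratics with leading coefficients $-\kappa$ and $-\kappa m_i$ for some $\kappa>0$. If $z\in I$ and $h'(z)(t-z)\le0$ for all $t\in I$, then $z$ maximizes $h$. If also $m_ih(z)<1$, it is the only maximizer.*

*Proof.* The polynomial $q=N-h(z)M$ vanishes at $z$, where its slope is $M(z)h'(z)$. Hence

$$M(t)\big(h(t)-h(z)\big)=q(t)=M(z)h'(z)(t-z)-\kappa\big(1-m_ih(z)\big)(t-z)^2 .$$

Both claims follow, because $m_ih(z)\le1$ by Lemma 1. ∎

## IV. One Attacker

### A. Marginal Revenue

For two pools we write

$$a=m_1,\quad b=m_2,\quad c=1-a-b,\quad x=x_{12},\quad y=x_{21},$$

so that $s=x+y$. We keep $y$ general for now, since the same formulas serve in Section V. Equations (2) read

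$$(a+y)u_1=y+xu_2,\qquad (b+x)u_2=x+yu_1 . \tag{4}$$

Their determinant is $D=ab+ax+by$, and

$$u_1=\frac{by+xs}{D},\qquad u_2=\frac{ax+ys}{D},\qquad r_1=\frac{ab+ax-xs}{DT}. \tag{5}$$

As a function of $x$, $r_1$ has the form required by Lemma 2, with $\kappa=1$. So does $r_2$ as a function of $y$.

Differentiating $Du_1=by+xs$ and using conservation gives $D\,\partial_xu_1=x+s-au_1=x+bu_2$. Since $r_1=(1-u_1)/T$,

$$DT^2\,\partial_xr_1=(ab+ax-xs)-T(x+bu_2).$$

Thus $DT^2\,\partial_xr_1=-G_1$ and, symmetrically, $DT^2\,\partial_yr_2=-G_2$, where

$$G_1=(1-a)x+bTu_2-ab,\qquad G_2=(1-b)y+aTu_1-ab . \tag{6}$$

### B. The Optimal Attack

Now let $y=0$. Then $u_2=x/(b+x)$, and so

$$\Big(1+\frac xb\Big)G_1=2(1-a)x+\frac{cx^2}{b}-ab,\qquad r_2=\frac{b}{b+x(1-b-x)} . \tag{7}$$

The first expression increases strictly from $-ab$. Hence $r_1$ rises until $x$ reaches the positive root $\bar x$ of this expression, and falls afterwards. Since $1-a\ge b$, we have $\bar x\le a/2$. Therefore $r_1(\bar x,0)>1>r_2(\bar x,0)$.

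### C. Any Number of Pools

**Lemma 3.** *With $p\ge2$ pools of any sizes, the profile without attacks is not an equilibrium.*

*Proof.* If $x_{12}$ is the only nonzero rate, the equations of pools 1 and 2 are those just solved. Pool 1 gains by choosing $x_{12}=\bar x$. ∎

## V. Two Pools

We now let both pools attack, and number them so that pool 1 is at least as large as pool 2.

**Theorem 1** (The miner's dilemma). *Let $a\ge b>0$ and $a+b\le1$. The two-pool game has exactly one equilibrium $(x,y)$, and it has the following properties.*

1. *$x>0$ and $x+y\le(a+b)/2$. If $a<4/5$, then also $y>0$.*
2. *Every pool of size at most $1/2$ has $r_i<1$, except when $a=b=1/2$, in which case $r_1=r_2=1$.*

*In particular, two minority pools attack each other, and both earn less than they would without attacks.*

### A. Equilibrium Conditions

Formulas (4)–(6) make sense on the whole triangle $\Delta=\{x,y\ge0,\ s<1\}$. We work there, and the constraints $x\le a$ and $y\le b$ will hold automatically. Put $K=x^2/b-y^2/a$ and

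$$\begin{aligned}P&=s(b-y)-b(a-x)+c(2x+K),\\ Q&=s(a-x)-a(b-y)+c(2y-K).\end{aligned} \tag{8}$$

**Lemma 4.** *A point of $\Delta$ is an equilibrium if and only if*

$$P\ge0,\qquad Q\ge0,\qquad xP=yQ=0 . \tag{9}$$

*Proof.* If $x\ge a$, then $(1-a)x\ge ab$ and $u_2>0$, so $G_1>0$. Likewise, $y\ge b$ implies $G_2>0$. A pool that infiltrates with all its power thus gains by lowering its rate. So an equilibrium has $x<a$ and $y<b$, and it satisfies the first-order conditions

$$G_1\ge0,\qquad G_2\ge0,\qquad xG_1=yG_2=0 . \tag{10}$$

Conversely, (10) forces $x<a$ and $y<b$, and Lemma 2 then shows that the point is an equilibrium.

It remains to eliminate the losses from (10). Let $\theta=xG_1/b-yG_2/a$. In $G_1+\theta$ the losses occur only in the combination $T[(b+x)u_2-yu_1]$, which equals $Tx$ by (4). Using $1-a=b+c$ and $1-b=a+c$, we get

$$G_1+\theta=Tx-(b+x)(a-x)+y(b-y)+c(x+K).$$

This is $P$, because $T=(a-x)+(b-y)+c$. Symmetrically, $G_2-\theta=Q$. Consequently,

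$$\frac{xP}{b}-\frac{yQ}{a}=\Big(1+\frac xb+\frac ya\Big)\theta .$$

Each of (9) and (10) therefore implies $\theta=0$, and hence $(P,Q)=(G_1,G_2)$. So they are equivalent. ∎

We need three combinations of $P$ and $Q$. Their sum and difference are

$$P+Q=2s-s^2-ax-by-2ab,\qquad P-Q=f(x)-g(y), \tag{11}$$

where

$$f(x)=(2-3a)x+\Big(1+\frac{2c}b\Big)x^2,\qquad g(y)=(2-3b)y+\Big(1+\frac{2c}a\Big)y^2 .$$

Wang and Chen obtained the vanishing of these two expressions as the condition for an interior equilibrium [4, Eqs. (1)–(2)].

For the third combination, (8) gives

$$(s+a)P+(s+b)Q=(s^2-ab)(T-c)+c\big[2s^2+2ax+2by+(a-b)K\big].$$

Since $(a-b)K\ge-y^2\ge-s^2$, the bracket is at least $s^2$. Therefore, on $\Delta$,

$$(s+a)P+(s+b)Q\ge(s^2-ab)T . \tag{12}$$

### B. Existence and Uniqueness

*Proof of existence, uniqueness and property 1.* We have $P(0,y)\le y(b-y)-ab\le b^2/4-ab<0$. So (9) requires $x>0$, and hence $P=0$. Given $P=0$, we have $Q=g(y)-f(x)$. Since $b\le1/2$, the function $g$ increases strictly from $0$ to $\infty$ on $y\ge0$. The remaining conditions $Q\ge0$ and $yQ=0$ thus say exactly that

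$$g(y)=\max\{f(x),0\}. \tag{13}$$

Let $\Gamma$ be the curve that (13) defines in the quadrant $x,y\ge0$. *The equilibria are precisely the zeros of $P$ on $\Gamma$ with $s<1$.*

The function $f$ is a convex quadratic with $f(0)=0$. So $\Gamma$ starts at the origin and follows the axis $y=0$ up to the larger root of $f$, which may be $0$. From there on, both coordinates increase and $P=Q$. In particular, $\Gamma$ is continuously parametrized by $s\ge0$. Put $\sigma=(a+b)/2$, and note that $\sqrt{ab}\le\sigma\le1/2$.

- *For $0\le s\le\sigma$, $P$ increases strictly along $\Gamma$, starting from $-ab$.* On the axis, $P=2(1-a)x+cx^2/b-ab$, which is increasing. Off the axis, $2P=P+Q$. By (11), the partial derivatives of $P+Q$ are $2T-a$ and $2T-b$, and they are positive because $T\ge1/2$.
- *For $\sigma<s<1$, $P$ is positive on $\Gamma$.* On the axis, $P\ge b(2s-a)>0$. Off the axis, $P=Q$, and (12) applies with $s^2>ab$.

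By continuity, $P$ has exactly one zero on $\Gamma$ with $s<1$, and this zero has $s\le\sigma$.

If $y=0$ at this zero, then $0\le Q=ax-ab-(1-a)x^2/b$. The discriminant $a^2-4a(1-a)$ must then be nonnegative, that is, $a\ge4/5$. ∎

### C. Revenues at Equilibrium

*Proof of property 2.* If $a=b$, uniqueness gives $x=y$, and conservation gives $u_1=u_2=s/(2a)$. This exceeds $s$ if $a<1/2$ and equals $s$ if $a=1/2$, as required. Assume now that $a>b$.

First we show that $y\le x$. From $G_1=0$ we get $cx\le(1-a)x<ab$, and so

$$g(x)-f(x)=(a-b)\,x\Big(3-\frac{2cx}{ab}\Big)>0 .$$

By (13), $g(y)\le g(x)$, and hence $y\le x$.

*The smaller pool.* By (5),

$$D(u_2-u_1)=(a-s)(x-y)+(a-b)y .$$

This is positive, because $s\le\sigma<a$ and the nonnegative numbers $x-y$ and $y$ are not both zero. Conservation gives $s=au_1+bu_2<u_2$, and so $r_2<1$ by (3).

*The larger pool, when $a\le1/2$.* Here $y>0$, so $G_1=G_2=0$ and $P=Q=0$. Put $L=au_1-bu_2$ and $e=ax-by>0$. The equation $G_1=G_2$ and the formulas (5) give, respectively,

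$$TL=(x-y)-e,\qquad DL=se-ab(x-y).$$

Eliminating $x-y$,

$$(D+abT)L=(s-ab)e .$$

Since $P+Q=0$, (11) shows that $s>ab$. Hence $L>0$, and conservation gives $s=au_1+bu_2<2au_1\le u_1$. So $r_1<1$. ∎

This completes the proof of Theorem 1.

### D. The Prisoner's Dilemma

Eyal also considers the coarser game in which each pool decides only whether to attack, and an attacker optimizes its rate. Its four outcomes are $(0,0)$, the one-sided optimum $(\bar x,0)$ of Section IV, its counterpart $(0,\bar y)$, and the equilibrium $(x,y)$.

**Corollary 1.** *If $a,b<1/2$, then*

$$r_2(0,\bar y)>1>r_2(x,y)>r_2(\bar x,0),$$

*and symmetrically for pool 1. Thus attacking is strictly dominant in the coarser game, while both pools prefer no attacks to mutual attack.*

*Proof.* Only the last inequality remains to be shown. Since $(a-b)(x-y)\ge0$, we have $ax+by\ge\sigma s\ge s^2$. Substituting this into $P+Q=0$ gives

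$$(1-a)x+(1-b)y\le ab .$$

This inequality is symmetric in the two pools, and the rest of the argument does not use $a\ge b$. As $P(x,y)=0$ and $a<1-a$,

$$-P(x,0)=P(x,y)-P(x,0)=\frac ya\big(ab-ax-(1-b)y\big)\ge0 .$$

Now $P(\cdot,0)$ is the increasing polynomial in (7), so $x\le\bar x\le a/2\le(1-b)/2$. By (7), $r_2(\cdot,0)$ decreases on $[0,(1-b)/2]$. Hence $r_2(\bar x,0)\le r_2(x,0)$. Finally, $r_2(x,0)<r_2(x,y)$, because $y>0$ is the only best response to $x$ by Lemma 2. ∎

## VI. $p$ Identical Pools

Let $p\ge2$ pools each have size $a$, with $pa<1$ as in [2]. Put $n=p-1$ and

$$\Phi(y)=(a-ny)(a+py)-py(1-pny)=pn^2y^2-(p-a)y+a^2 .$$

Since $\Phi(0)>0>\Phi(a/n)$, the smaller root of $\Phi$ lies in $(0,a/n)$. It is the rate computed by Eyal:

$$y=\frac{p-a-\sqrt{(p-a)^2-4pn^2a^2}}{2pn^2}.$$

**Theorem 2.** *If $p\ge2$ and $pa<1$, the profile in which every pool infiltrates every other pool at rate $y$ is an equilibrium, and every pool has $r_i<1$ there.*

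*Proof.* In this profile $s=pny$, and conservation gives $u_i=s/(pa)>s$. So $r_i<1$.

Let pool 1 deviate to arbitrary feasible rates $z_2,\dots,z_p$ with mean $z$, so that $s=nz+n^2y$. Write $v_i=Tr_i$ and $k=a+ny$. Conservation reads $\sum_iv_i=p-s/a$. For $j\ne1$, equation (1) is

$$\big(a+(n-1)y+z_j\big)v_j=a-ny+y\,(p-s/a-v_j).$$

That is, $(k+z_j)v_j=w$, where $w=a+y-ys/a$. Lemma 1 gives $w\ge0$. The equation of pool 1 becomes

$$kv_1=a-nz+\sum_{j\ne1}z_jv_j=a-nz+w\sum_{j\ne1}\frac{z_j}{k+z_j}. \tag{14}$$

Both $w$ and $T$ depend on the deviation only through $z$, and $t\mapsto t/(k+t)$ is concave. So replacing every $z_j$ by $z$ does not decrease $r_1$. For equal rates,

$$r_1=\frac{(a-nz)(k+z)+nzw}{k(k+z)T}.$$

The numerator and denominator are quadratics in $z$ with leading coefficients $-nk/a$ and $-nk$. By Lemma 2, it suffices to show that the derivative in $z$ vanishes at $z=y$.

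At that point every $v_i$ equals $v=1-ny/a$. Differentiating $(k+z)v_j=w$ gives $(a+py)v_j'=-ny/a-v=-1$. Differentiating (14) then gives

$$kv_1'=-n\Big(\frac{ny}{a}+\frac{y}{a+py}\Big)=-\frac{npyk}{a(a+py)} .$$

Therefore

$$T^2r_1'=nv+Tv_1'=\frac{n\,\Phi(y)}{a(a+py)}=0 . \qquad ∎$$

## VII. Discussion

### A. The Exceptional Cases

The exception $a=b=1/2$ in Theorem 1 and the hypothesis $pa<1$ in Theorem 2 are both necessary for a strict loss. If identical pools hold all of the power, conservation gives $u_i=s$, and hence $r_i=1$, in every symmetric profile with $T>0$.

### B. Wasted Power

The bound $s\le(a+b)/2$ says that at least half of the two pools' power remains productive at equilibrium. This is the bound of $2$ on the pure price of anarchy, conjectured in [3] and proved in [4]. Here it comes out of the uniqueness proof at no extra cost.

### C. Scope

Our results concern pure equilibria of the steady-state game. We do not address convergence of best-response play, or uniqueness for more than two pools.

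## VIII. Related Work

### A. Block Withholding

Rosenfeld [1] described block withholding as a form of sabotage. Courtois and Bahack [6] and Luu et al. [7] showed that it can be profitable. The pool game, the statement of Lemma 3 and the dilemma itself are due to Eyal [2], who found the $50\%$ and $80\%$ thresholds numerically. He also derived the profile of Theorem 2, taking the deviating pool's rates against its victims to be equal by symmetry. Equation (14) justifies that reduction. Kwon et al. [8] showed that the dilemma can fail if withheld blocks may be released to create forks, an option outside the present model.

### B. Proofs for Two Pools

Alkalay-Houlihan and Shah [3] proved that a pure equilibrium exists and that the pure price of anarchy is at most $3$. They also solved the cases $a=b$ and $c=0$. In the latter case an interior equilibrium has $s=\sqrt{ab}$, and (12) extends this to an inequality for all $c\ge0$.

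The closest work is that of Wang and Chen [4], who proved uniqueness for all sizes. Their model is more general, since it lets a fraction of the infiltrators submit their blocks. We do not treat that extension. Specialized to Eyal's model, their proof compares with ours as follows.

| Step | Wang and Chen [4] | This paper |
|---|---|---|
| Sufficiency of first-order conditions | Concavity of $r_i$, through higher derivatives of a coefficient in the numerator of its second derivative | The identity in Lemma 2 |
| Existence | Glicksberg's theorem, with the solution from [3] for $c=0$ | $P$ changes sign on $\Gamma$ |
| Interior equilibria | Separate cases $a=b$ and $c=0$, and otherwise a quartic in $s$ with its first two derivatives | $P$ has one zero on $\Gamma\cap\Delta$ |
| Boundary equilibria | A best response in radicals, followed by symbolic calculation | The initial segment of $\Gamma$ |
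| Excluding coexistence of the two kinds | Substitution of another radical into the quartic | Not needed |

As noted in Section V, the two expressions in (11) already appear in [4], where one variable is then eliminated. Our simplification is to show that $P$ and $Q$ govern the boundary as well (Lemma 4), and to follow the curve (13) in place of eliminating a variable. Wang and Chen also give an exact criterion for a pool to abstain. Their main theorems concern existence, uniqueness and wasted power. We know of no earlier proof of the revenue comparison in Theorem 1 for general pool sizes.

## IX. Conclusion

Written in terms of losses, the equilibrium conditions of the two-pool game reduce to one equation on a monotone curve. That equation has a single solution, and conservation of losses shows that two minority pools are both worse off at it than without attacks. The same conservation law verifies the symmetric equilibrium of identical pools that hold less than all of the power.
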